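\documentclass[11pt]{amsart}
\usepackage{amssymb,amsthm,amsmath,geometry}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\def\ud{\mathrm d}
\def\e{\mathrm e}
\def\E{\mathbb E}
\def\P{\mathbb P}

\title[Two-boundary equilibria in sustainable investment]{Multiplicity and nonexistence of two-boundary equilibria in a stochastic game of sustainable investment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the game of De Angelis, Graciani Rodrigues and Tankov, a firm abates emissions at a bounded rate and an impact investor supplies capital by singular control. Without noise the solution is given by two increasing boundaries. We ask whether the stochastic game has a Markov perfect equilibrium of this form, for a risk-neutral firm and a Cobb--Douglas investor. Under nondecreasing returns to scale, and for any volatility, we construct a continuum of such equilibria on the region where cumulative abatement and the slope of the investment boundary are large. Their investment boundaries are explicit translates of one another, and we find the sharp range of translations. If capacity depreciates and the investor gains from abatement, the multiplicity persists as the noise vanishes. On the other hand, if capital is expensive enough there is no two-boundary equilibrium, however small the noise.
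\end{abstract}

\maketitle

\section{Introduction}

Impact investors expect their capital to change what firms do. When managers are paid on profits alone, the channel is the prospect of future funding: a firm cuts emissions because a cleaner firm will be refinanced sooner. De Angelis, Graciani Rodrigues and Tankov \cite{DGT} model this channel as a nonzero-sum game whose state consists of the firm's capacity $X$ and its cumulative abatement $R$.

They solve the game without noise. The investor keeps $X$ above an increasing boundary $a(R)$, and the firm abates at full speed when $X$ is below a higher boundary $b(R)$. For the stochastic game they give a system of variational inequalities, a verification theorem and numerical approximations of the same shape. Their work leaves open whether a two-boundary equilibrium exists under noise, whether it is unique, and whether it must be close to the deterministic solution when the noise is small.

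In this paper we show that existence depends on the parameters, and that the other two properties can fail. We use the payoffs for which the stochastic game is computed in \cite{DGT}: the firm earns $x$ and the investor earns $x^\beta r^\gamma$.

First, we construct equilibria with a closed-form investment boundary. Let $\hat a$ be the boundary of an investor who expects no further abatement, and let $\bar\eta$ be the maximal abatement rate. We consider $\hat a(r+s\bar\eta)$, so that the firm is funded as if it had already abated for $s$ more units of time. Suppose $\beta+\gamma\ge1$. On the region where $r/\bar\eta$ and $\hat a'(r)$ are large, this boundary gives an equilibrium for $s$ in an explicit interval, whose endpoints are sharp. The volatility is arbitrary. If $\beta+\gamma>1$, the region is nonempty for all values of the other parameters.

Second, vanishing noise does not select an equilibrium. If $\beta+\gamma\ge1$, capacity depreciates and the investor gains from abatement, the deterministic boundary of \cite{DGT} is one end of a whole interval of limits.

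Third, if abatement attracts little capital compared with its cost, there is no Markov perfect equilibrium with two increasing boundaries. This holds whatever the firm does below the investment boundary, and uniformly for bounded volatility.

Both phenomena arise because a Markov firm reacts to the investor's deviations. An investor who gains from abatement will fund the firm early if delay would suspend abatement. Her incentive conditions at the boundary are then inequalities, which leave room to choose the boundary. An investor who loses from abatement prefers to lift the firm out of its abatement region, and this can destroy the equilibrium.

Mathematically, the freedom to choose $a$ replaces the coupled free-boundary problem. For a convex $a$ we obtain the firm's best response by a lattice argument. We then prove optimality for the investor through a cooperative system for the first derivatives of her payoff. No second-order smooth fit is imposed and no differentiability of $b$ is needed.

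\subsection{Review of literature}
The economic background is the theory of impact investing in privately owned firms \cite{GR,OO}. The model, the boundary $\hat a$ and the two-boundary ansatz are taken from \cite{DGT}, which is the closest work to ours. A related pollution game with a one-dimensional state is studied in \cite{FK}.

Feedback equilibria in games of singular control are known in special models, for example \cite{DF,DGV,KZ,PPV}. Back and Paulsen \cite{BP} showed that reactions off the equilibrium path matter in irreversible investment games. Steg \cite{St} used such reactions to support several Markov perfect equilibria in oligopoly, and we follow him in making existence of an outcome part of the definition. Pure Markov equilibria can fail to exist in stopping games \cite{DGM}. Lattice methods go back to Topkis \cite{To}, and were applied to open-loop games of singular control in \cite{DiF}.

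\subsection{Structure of the paper}
Section \ref{sec:model} sets out the model and states Theorems \ref{thm:explicit}--\ref{thm:non}. Section \ref{sec:firm} solves the firm's problem, and Section \ref{sec:verif} proves a verification theorem for a prescribed boundary. Necessary conditions and nonexistence are treated in Section \ref{sec:non}, and the explicit equilibria in Section \ref{sec:explicit}. Section \ref{sec:num} contains a numerical example and Section \ref{sec:concl} concludes.

\section{Model formulation and main results}\label{sec:model}

\subsection{Model formulation}
Fix $\beta,\gamma\in(0,1)$, $\alpha,\bar\eta,\sigma>0$, $\mu\in\mathbb R$ and $\rho,\bar\rho>\max(\mu,0)$. Put
\[
\delta\triangleq\rho-\mu,\quad \bar\delta\triangleq\bar\rho-\mu,\quad p\triangleq\frac{\gamma}{1-\beta},\quad \Pi(r,x)\triangleq x^\beta r^\gamma,\quad H(r,x)\triangleq\Pi(r,x)-\alpha\delta x,
\]
and $\mathcal L\triangleq\frac12\sigma^2x^2\partial_{xx}+\mu x\partial_x$. The letter $C$ denotes constants that may change from line to line.

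A \emph{play} from $(r,x)\in[0,\infty)^2$ consists of a filtered probability space with a Brownian motion $B$, a progressive process $\eta$ with values in $[0,\bar\eta]$, and an adapted, c\`adl\`ag, nondecreasing process $\nu\ge0$. The state is
\[
R_t=r+\int_0^t\eta_u\ud u,\qquad X_t=x+\int_0^t(\mu X_u-\eta_u)\ud u+\int_0^t\sigma X_u\ud B_u+\nu_t .
\]
We require $X\ge0$, so that $\Pi$ is defined. The payoffs of the firm and the investor are
\[
\mathcal J^F\triangleq\E\int_0^\infty\e^{-\bar\rho t}X_t\ud t,\qquad
\mathcal J^I\triangleq\E\Big[\int_0^\infty\e^{-\rho t}\Pi(R_t,X_t)\ud t-\alpha\int_{[0,\infty)}\e^{-\rho t}\ud\nu_t\Big],
\]
with $\mathcal J^I=-\infty$ if the expected cost is infinite.

Let $Y_t\triangleq\exp((\mu-\sigma^2/2)t+\sigma B_t)$. Then $X_t=Y_t(x+\int_{[0,t]}Y_u^{-1}(\ud\nu_u-\ud R_u))$. By Fubini's theorem, whenever the expected cost is finite,
\begin{equation}\label{eq:JH}
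\mathcal J^I=\alpha x+\E\int_0^\infty\e^{-\rho t}\big(H(R_t,X_t)-\alpha\eta_t\big)\ud t .
\end{equation}

Since $R$ is nondecreasing, the states with $r\ge r_0$ form a game of their own, for any $r_0\ge0$. A \emph{Markov profile} on $[r_0,\infty)$ is a pair $(a,\eta^*)$. Here $a:[r_0,\infty)\to(0,\infty)$ is continuous and nondecreasing, and $\eta^*:[r_0,\infty)\times[0,\infty)\to[0,\bar\eta]$ is Borel, with $\eta^*(\cdot,0)$ continuous. The firm \emph{follows} $\eta^*$ if $\eta_t=\eta^*(R_t,X_t)$ for a.e.\ $t$. The investor \emph{follows} $a$ if she reflects $X$ at $a(R)$, that is,
\begin{equation}\label{eq:refl}
X_t=Y_t\max\Big\{x-\int_0^t\frac{\ud R}{Y},\ \max_{0\le u\le t}\Big(\frac{a(R_u)}{Y_u}-\int_u^t\frac{\ud R}{Y}\Big)\Big\}.
\end{equation}
An \emph{outcome} is a play in which both players follow the profile.

\begin{definition}\label{def:eq}
A Markov profile $(a,\eta^*)$ is a Markov perfect equilibrium on $[r_0,\infty)$ if from every $(r,x)$ with $r\ge r_0$ it has an outcome, with finite payoffs $w(r,x)$ to the firm and $v(r,x)$ to the investor, such that:
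\begin{itemize}
\item[(i)] $\mathcal J^F\le w(r,x)$ in every play from $(r,x)$ in which the investor follows $a$;
\item[(ii)] $\mathcal J^I\le v(r,x)$ in every play from $(r,x)$ in which the firm follows $\eta^*$.
\end{itemize}
We call $a$ an \emph{equilibrium boundary} if $(a,\eta^{a,b})$ is a Markov perfect equilibrium for some continuous nondecreasing $b>a$, where
\[
\eta^{a,b}(r,x)\triangleq\bar\eta\,1_{\{a(r)\le x\le b(r)\}} .
\]
\end{definition}

The outcomes of the equilibria that we construct are unique in law (Lemma \ref{lem:outcome}).

\begin{remark}
Under $\eta^{a,b}$ the firm suspends abatement below $a$. These states are left instantly in equilibrium, so the observed behaviour has the form described in \cite{DGT}. However, in \cite{DGT} the firm's action region includes the set below $a$, and we do not claim that our equilibria solve the variational system stated there. Theorem \ref{thm:non} covers both conventions.
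\end{remark}

Let $n>1$ and $-m<0$ be the roots of $\frac12\sigma^2k(k-1)+\mu k=\rho$, and define $\bar m$ in the same way with $\bar\rho$. Thus $2\rho=\sigma^2mn$ and $2\delta=\sigma^2(m+1)(n-1)$. We record three elementary facts.

First, with $\Xi_t\triangleq\max_{u\le t}Y_t/Y_u$, formula \eqref{eq:refl} gives
\begin{equation}\label{eq:bound}
a(R_t)\le X_t\le\max\{xY_t,\,a(R_t)\Xi_t\},
\end{equation}
and the term $xY_t$ can be dropped once $X$ has touched $a(R)$.

Second, $\Xi_t$ has the law of $\max_{u\le t}Y_u$. Hence
\begin{equation}\label{eq:pareto}
\int_0^\infty\rho\e^{-\rho t}\P(\Xi_t>\xi)\ud t=\xi^{-n},\qquad\xi\ge1 .
\end{equation}
Replacing $\rho$ by any $c>\max(\mu,0)$ shows that $\E\Xi_t\le C\e^{ct}$, uniformly for bounded $\sigma$. Together with \eqref{eq:bound}, this justifies the passages to infinite horizon below.

Third, let $c$ be a positive, continuous, nondecreasing function. The occupation times formula for the semimartingale $X-c(R)$ shows that, in any play,
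\begin{equation}\label{eq:null}
\{t:X_t=c(R_t)\}\ \text{is a.s.\ Lebesgue-null.}
\end{equation}

\subsection{Main results, part 1: explicit equilibria}
Define
\[
a^\circ(r)\triangleq\Big(\frac{\beta}{\alpha\delta}\Big)^{\frac1{1-\beta}}r^p,\qquad
\hat a(r)\triangleq\Big(\frac{n-1}{n-\beta}\Big)^{\frac1{1-\beta}}a^\circ(r),\qquad
a_s(r)\triangleq\hat a(r+s\bar\eta).
\]
The function $a^\circ$ maximizes $H(r,\cdot)$ and is the deterministic boundary of \cite[Theorem 1]{DGT}. The function $\hat a$ is the boundary of the investor in isolation \cite[Section 5.1]{DGT}.\footnote{Smooth fit gives the factor $m+\beta$ in place of the factor $m-\beta+2$ printed there. We use only the formula above, and not the optimality of $\hat a$.} Set
\[
s_-\triangleq\frac{2}{\sigma^2(n+m)(n-\beta)},\qquad s_+\triangleq s_-+\frac{n}{\beta\rho}.
\]

\begin{theorem}[{\bf A continuum of explicit equilibria}]\label{thm:explicit}
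Let $\beta+\gamma\ge1$ and let $S\subset(0,\infty)\setminus\{s_-,s_+\}$ be compact. There is $K$, depending only on $(\mu,\sigma,\rho,\bar\rho,\beta,\gamma,S)$, with the following property. If $r_0\ge K\bar\eta$, $\hat a'(r_0)\ge K$ and $s\in S$, then
\[
a_s\ \text{is an equilibrium boundary on }[r_0,\infty)\quad\Longleftrightarrow\quad s_-<s<s_+ .
\]
\end{theorem}

If $\beta+\gamma>1$, the hypotheses hold for every $\alpha$ and $\bar\eta$ once $r_0$ is large. If $\beta+\gamma=1$, they also require $\alpha$ to be small. The sufficient conditions behind the theorem can be checked by hand. For the main parameter set of \cite{DGT} they give a continuum of equilibria on $[6,\infty)$ (Section \ref{sec:num}).

For the small-noise limit we use the notation
\[
\langle\varphi\rangle(r)\triangleq\int_0^\infty\rho\e^{-\rho t}\varphi(r+\bar\eta t)\ud t,\qquad
H_s(r)\triangleq H\big(r,a^\circ(r+s\bar\eta)\big),
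\]
and $D_s\triangleq\langle H_s\rangle-\alpha\bar\eta-H_0$. These functions do not depend on $\sigma$. Without noise, $D_s>0$ means that the investor prefers the boundary $a^\circ(\cdot+s\bar\eta)$ with perpetual abatement to her best payoff with no abatement.

\begin{theorem}[{\bf No selection in the zero-noise limit}]\label{thm:noise}
Let $\beta+\gamma\ge1$, $\mu<0$ and $H_0'(r_0)>\alpha\rho$. Then $\bar s\triangleq\sup\{s\ge0:D_s>0\text{ on }[r_0,\infty)\}$ belongs to $(0,\infty)$, and:
\begin{itemize}
\item[(i)] if $S\subset(0,\bar s)$ is compact and $\sigma$ is small enough, every $a_s$ with $s\in S$ is an equilibrium boundary on $[r_0,\infty)$;
\item[(ii)] if $s>\bar s$ and $\sigma$ is small enough, $a_s$ is not an equilibrium boundary on $[r_0,\infty)$.
\end{itemize}
In particular, each $a^\circ(\cdot+s\bar\eta)$ with $0\le s\le\bar s$ is a locally uniform limit of equilibrium boundaries as $\sigma\downarrow0$.
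\end{theorem}

We have $H_0=\alpha\delta(1-\beta)a^\circ/\beta$. So for $\beta+\gamma=1$ the hypothesis on $H_0'$ is an explicit upper bound on $\alpha$, and one may take $r_0=0$.

\subsection{Main results, part 2: nonexistence}
The next theorem allows any $\beta,\gamma\in(0,1)$.

\begin{theorem}[{\bf Nonexistence}]\label{thm:non}
For each $\bar\sigma>0$ there is $\varepsilon_0>0$, depending only on $(\mu,\rho,\bar\rho,\beta,\gamma,\bar\sigma)$, with the following property. If $\sigma\le\bar\sigma$ and
\begin{equation}\label{eq:small}
a^\circ(r_0+\bar\eta)<\varepsilon_0\bar\eta,
\end{equation}
then no Markov perfect equilibrium $(a,\eta^*)$ on $[r_0,\infty)$ satisfies either of the conditions:
\begin{itemize}
\item[(i)] $\eta^*=\bar\eta$ on $\{a(r)\le x<b(r)\}$ for some continuous $b>a$;
\item[(ii)] $a$ is continuously differentiable and $a'>0$.
\end{itemize}
\end{theorem}

Condition \eqref{eq:small} holds for all large $\alpha$. When $r_0=0$, it also holds for any $\alpha$ if $\beta+\gamma>1$ and $\bar\eta$ is small, or if $\beta+\gamma<1$ and $\bar\eta$ is large. Boundaries that vanish only at $r=0$, as in \cite{DGT}, are covered by increasing $r_0$ slightly.

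\section{The firm's best response}\label{sec:firm}

We first show that an increasing investment boundary forces abatement near it. Let $a\in C^1$ be positive with $a'>0$. For $\xi\ge1$ put $\tau(\xi)\triangleq\inf\{t:\xi Y_t\le1\}$ and
\[
\Theta(r,\xi)\triangleq\E\Big[\int_{\tau(\xi)}^\infty\e^{-\bar\rho t}\min_{[r,r+\bar\eta t]}a'\ \ud t-\int_0^{\tau(\xi)}\e^{-\bar\rho t}Y_t\ud t\Big].
\]
This function is continuous and strictly decreasing in $\xi$. It is positive at $\xi=1$ and tends to $-1/\bar\delta$ at infinity. So it has a unique zero $z(r)>1$, continuous in $r$. If $a$ is convex, then $\E\e^{-\bar\rho\tau(\xi)}=\xi^{-\bar m}$ shows that $z$ solves
\begin{equation}\label{eq:z}
(\bar\delta/\bar\rho)\,a'(r)\,z^{-\bar m}+z^{-\bar m-1}=1,
\end{equation}
and hence is nondecreasing.

\begin{lemma}\label{lem:near}
Let $a$ be as above. Consider a play that maximizes $\mathcal J^F$, with finite value, among those from $(r,x)$ in which the investor follows $a$. Then a.s.\ $\eta_t=\bar\eta$ for a.e.\ $t$ such that $X_t<z(R_t)a(R_t)$.
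\end{lemma}

\begin{proof}
Let $\psi_u\triangleq(\bar\eta-\eta_u)1_{\{X_u<z(R_u)a(R_u),\,u\le T\}}$. For $\epsilon\in(0,1)$ let $(R^\epsilon,X^\epsilon)$ correspond to $\eta+\epsilon\psi$. Let $\ell=\ell(t)$ be the last time in $[0,t]$ at which $X=a(R)$, with $\ell=0$ if there is none. If there is one, then
\[
a(R_\ell)\le X_t=Y_t\Big(\frac{a(R_\ell)}{Y_\ell}-\int_\ell^t\frac{\ud R}{Y}\Big),
\]
so $Y_t/Y_\ell\ge1$. In both cases, evaluating the maximum \eqref{eq:refl} for $X^\epsilon$ at the term that gives $X_t$ yields
\[
X_t^\epsilon-X_t\ge a(R^\epsilon_\ell)-a(R_\ell)-\epsilon\int_\ell^t\psi_u\frac{Y_t}{Y_u}\ud u .
\]
Optimality and Fatou's lemma give
\[
0\ge\E\int_0^\infty\e^{-\bar\rho t}\Big(a'(R_{\ell(t)})\int_0^{\ell(t)}\psi_u\ud u-\int_{\ell(t)}^t\psi_u\frac{Y_t}{Y_u}\ud u\Big)\ud t .
\]
After time $u$, the process $X$ touches $a(R)$ no later than $\tau_u\triangleq\inf\{t\ge u:X_uY_t/Y_u\le a(R_u)\}$. Thus $\ell(t)\ge u$ for $t\ge\tau_u$. Exchanging the integrals and conditioning at time $u$, we obtain
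\[
0\ge\E\int_0^T\e^{-\bar\rho u}\psi_u\,\Theta\big(R_u,X_u/a(R_u)\big)\ud u .
\]
Since $\Theta>0$ wherever $\psi>0$, it follows that $\psi=0$ a.e.
\end{proof}

We call $a$ \emph{regular} if it is positive, convex and $C^\infty$ on $[r_0,\infty)$, with $a'>0$, $a''/a$ bounded, $a\ge\hat a$ and $a/a^\circ$ nonincreasing. Then $a$ is comparable to $(1+r)^p$ and $a'/a$ is bounded. If $\beta+\gamma\ge1$, every $a_s$ with $s>0$ is regular.

Let $a$ be regular and let $b\ge a$ be continuous and nondecreasing, extended by a constant to the left of $r_0$. For $0<\epsilon<\bar\eta$ let $\theta^\epsilon$ be the convolution of
\[
\epsilon+(\bar\eta-\epsilon)1_{\{x\le b(r+\epsilon)+\epsilon\ \text{or}\ r\ge1/\epsilon\}}
\]
with a smooth probability density supported in $[-\epsilon,\epsilon]^2$. Then, with $N\triangleq\epsilon+1/\epsilon$,
\begin{equation}\label{eq:theta}
\epsilon\le\theta^\epsilon\le\bar\eta,\qquad\theta^\epsilon_r\ge0\ge\theta^\epsilon_x,\qquad\theta^\epsilon=\bar\eta\ \text{ if }x\le b(r)\text{ or }r\ge N .
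\end{equation}
In the coordinates $(r,\log(x/a(r)))$, the profile $(a,\theta^\epsilon)$ gives a normally reflected equation with Lipschitz coefficients. It therefore has a unique outcome.

\begin{lemma}\label{lem:outcome}
From each $(r,x)$ the profile $(a,\eta^{a,b})$ has an outcome in which $\mathcal J^I$ is the limit of the investor's payoffs under $(a,\theta^\epsilon)$, along a sequence $\epsilon\downarrow0$. If $b>a$, the law of $(R,X)$ is the same in all outcomes.
\end{lemma}

\begin{proof}
Under $(a,\theta^\epsilon)$ the laws of $(B,R)$ are tight, because $R$ is $\bar\eta$-Lipschitz. By \eqref{eq:refl}, $X$ is a continuous functional of $(B,R)$. In any weak limit, $B$ is a Brownian motion in the filtration of $(B,R)$. Moreover, $\dot R=\bar\eta$ on the open set $\{t:X_t<b(R_t)\}$ and $\dot R=0$ on $\{t:X_t>b(R_t)\}$. By \eqref{eq:null} the limit is an outcome. The payoffs converge by \eqref{eq:JH} and \eqref{eq:bound}.

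For uniqueness we may assume $X_0\le b(r)$, since nobody acts until $X$ falls to $b(r)$. Put $\mu_0=\mu-\sigma^2/2$, $Z=\log(X/b(R))$ and $A_t=\int_0^t1_{\{Z\le0\}}\ud u$, so that $R=r+\bar\eta A$. By Knight's theorem \cite[Chapter V.1]{RY}, on an enlarged space there are independent Brownian motions $W^\pm$ with
\[
\int_0^t1_{\{Z\le0\}}\ud B=W^-(A_t),\qquad\int_0^t1_{\{Z>0\}}\ud B=W^+(t-A_t).
\]
Tanaka's formula gives $Z^+_t=\sigma W^+(t-A_t)+\mu_0(t-A_t)+L_t$, where $L$ increases only on $\{Z=0\}$. By Skorokhod's lemma, $L_t=L^+(t-A_t)$, where $L^+$ is the running maximum of $-\sigma W^+(u)-\mu_0u$.

The process $V=\log X-Z^+$ solves
\[
\ud V=\sigma\,\ud W^-(A)+(\mu_0-\bar\eta\e^{-V})\ud A+\ud\nu/X-\ud L ,
\]
and is reflected at the two ends of $[\log a(r+\bar\eta A),\log b(r+\bar\eta A)]$. The Skorokhod map between separated continuous barriers is well defined and Lipschitz on bounded time intervals \cite{BKR}. By Gronwall's lemma, $(V_t,L_t)=(V^-,L^-)(A_t)$, where $(V^-,L^-)$ solves the same problem with clock $A_t=t$ and is a functional of $W^-$.

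Thus $L^+(t-A_t)=L^-(A_t)$. Two solutions $A_t$ of this equation would force $L^+$ and $L^-$ to have intervals of constancy at a common level. There are countably many such levels for $L^-$, they are independent of $L^+$, and a fixed level is a.s.\ not such a level for $L^+$. Hence $A$, and then $(R,X)$, is determined by $(W^+,W^-)$.
\end{proof}

\begin{proposition}\label{prop:firm}
Let $a$ be regular. There is a continuous nondecreasing $b\ge za$ such that every outcome of $(a,\eta^{a,b})$ maximizes $\mathcal J^F$ among the plays from the same state in which the investor follows $a$.
\end{proposition}

\begin{proof}
Let $w(r,x)$ be the supremum of $\mathcal J^F$ over these plays. We use \eqref{eq:refl} to define it for all real $x$. It is nondecreasing in $r$ and constant in $x$ on $(-\infty,a(r)]$. Taking $\eta=0$ and using \eqref{eq:bound} shows that
\begin{equation}\label{eq:winf}
0<w(r,x)-x/\bar\delta\longrightarrow0\quad\text{as }x\to\infty .
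\end{equation}

\emph{Step 1: shape of $w$.} Let $\mathcal K$ be the class of continuous convex functions $W(r,x)$ of polynomial growth which are nondecreasing in $x$ and whose increments in $x$ are nonincreasing in $r$. The following operations preserve $\mathcal K$.

(a) $W\mapsto W(r,x\vee a(r))$. Convexity is preserved because $a$ is convex. The new right derivative in $x$ is $W_x(r,x+)1_{\{x\ge a(r)\}}$, which is nonincreasing in $r$.

(b) $W\mapsto\E W(r,xY_\Delta)$, for $\Delta>0$.

(c) $W\mapsto\max_{0\le d\le\bar\eta\Delta}W(r+d,x-d)$. Convexity and monotonicity are clear. The function $W(r+d,-y-d)$ has increasing differences in each pair of the variables $(r,y,d)$. Maximizing over $d$ in a fixed interval preserves increasing differences in $(r,y)$, by Topkis's theorem \cite{To}.

Consider the discrete-time problem with controls $d_i\in[0,\bar\eta\Delta]$, dynamics
\[
R_{i+1}=R_i+d_i,\qquad X_{i+1}=\big((X_i-d_i)Y_{(i+1)\Delta}/Y_{i\Delta}\big)\vee a(R_{i+1}),
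\]
and reward $\sum_{0<i\Delta\le T}\e^{-\bar\rho i\Delta}X_i\Delta$. By backward induction its value is in $\mathcal K$. Its state is given by \eqref{eq:refl}, with the integrals and the maximum taken over the grid.

A discrete control gives a piecewise constant $\eta$. Conversely, a control $\eta$ gives a discrete control by taking for $d_i$ the expenditure of the preceding step. In both directions the two states differ on $[0,T]$ by a quantity which tends to zero in $L^1$, uniformly in the control. Indeed $R$ is $\bar\eta$-Lipschitz, $a$ is locally Lipschitz, and $Y$ and $1/Y$ are continuous with maxima in every $L^k$. The reward after $T$ is uniformly small by \eqref{eq:bound}. Letting $\Delta\downarrow0$ and then $T\uparrow\infty$, we obtain $w\in\mathcal K$.

\emph{Step 2: the HJB equation.} By dynamic programming with $\eta=0$, we have $(\mathcal L-\bar\rho)w(r,\cdot)\le0$ as a distribution on $(a(r),\infty)$. Two reflected paths with the same control merge when the upper one touches the boundary. Therefore
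\[
0\le w_x(r,x+)\le\E\int_0^{\tau(x/a(r))}\e^{-\bar\rho t}Y_t\ud t\longrightarrow0\quad\text{as }x\downarrow a(r).
\]
With convexity, these facts show that $w_{xx}$ is a locally bounded function, and that $w_x$ is continuous and vanishes for $x\le a(r)$.

Put $g(r,x)\triangleq w_r(r+,x)-w_x(r,x)$. By Step 1, $g$ is nonincreasing in $x$, and it is nondecreasing and right-continuous in $r$. By dynamic programming (cf.\ \cite[Chapter V]{FS}), $w$ is a viscosity solution of
\begin{equation}\label{eq:HJB}
\mathcal Lw-\bar\rho w+\bar\eta g^++x=0,\qquad x>a(r).
\end{equation}
A convex function is twice differentiable almost everywhere, so \eqref{eq:HJB} holds a.e. Taking limits from the right in $r$, it holds for every $r$ and a.e.\ $x>a(r)$.

\emph{Step 3: the boundary.} Let $b(r)\triangleq\inf\{x\ge a(r):g(r,x)\le0\}$. This function is nondecreasing. It is finite, since \eqref{eq:winf} and convexity give $g(r,\infty)=-1/\bar\delta$.

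For $x>b(r)$, \eqref{eq:winf} and \eqref{eq:HJB} give $w=x/\bar\delta+c(r)x^{-\bar m}$ with $c(r)>0$. Thus $g(r,\cdot)$ is strictly decreasing there, hence negative. Right-continuity of $g$ now gives $b(r+)=b(r)$. Taking limits from the left in \eqref{eq:HJB} gives $\mathcal Lw-\bar\rho w+x=0$ at level $r$ for $x>b(r-)$. So $g^+(r,\cdot)=0$ a.e.\ on that interval, and $b(r-)=b(r)$.

\emph{Step 4: optimality.} Mollify $w$, averaging only over larger values of $r$, to obtain smooth functions $w^k\to w$. The functions
\[
\mathcal Lw^k-\bar\rho w^k+\eta^{a,b}(w^k_r-w^k_x)+x
\]
are locally uniformly bounded. By \eqref{eq:HJB} they tend to zero wherever $x>a(r)$ and $x\ne b(r)$. Also $w^k_x\to0$ locally uniformly on the graph of $a$. Apply It\^o's formula along an outcome, localize, and let $k\to\infty$ using \eqref{eq:null}. Removing the localization gives $\mathcal J^F=w$.

Finally, an outcome from $x>b(r)$ has $\eta=0$ for a positive time. Lemma \ref{lem:near} then gives $x\ge z(r)a(r)$, so $b\ge za$.
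\end{proof}

\section{A verification theorem for a prescribed boundary}\label{sec:verif}

For regular $a$, let $\mathcal S(r)$ be the set of plays from $(r,a(r))$ in which the investor follows $a$ and $\eta_t=\bar\eta$ for a.e.\ $t$ with $X_t<z(R_t)a(R_t)$. Recall that $z$ is given by \eqref{eq:z}, so the conditions below do not involve the unknown boundary $b$.

\begin{theorem}[{\bf Verification}]\label{thm:verif}
A regular function $a$ is an equilibrium boundary on $[r_0,\infty)$ if, for all $r\ge r_0$:
\begin{itemize}
\item[(C1)] $(1-\beta)s_-\bar\eta\big(p/r+1/a(r)\big)\le1-(\hat a(r)/a(r))^{1-\beta}$ whenever $a(r)<a^\circ(r)$;
\item[(C2)] $\Pi_r(r,a(r))\ge\alpha\rho$ whenever $r>0$;
\item[(C3)] $\rho(\mathcal J^I-\alpha a(r))\ge\max_{0\le x\le a(r)}H(r,x)$ for every play in $\mathcal S(r)$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $b$ from Proposition \ref{prop:firm}, which gives (i) of Definition \ref{def:eq}. To prove (ii), fix $\theta=\theta^\epsilon$ as in \eqref{eq:theta}. Constants may depend on $\epsilon$.

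\emph{Step 1: a linear problem.} Write the investor's payoff under $(a,\theta)$ as $\alpha x+h(r,x)$, and put $f(r)=h(r,a(r))$. By \eqref{eq:JH}, $h$ is the Feynman--Kac solution of
\begin{equation}\label{eq:h}
\mathcal Lh-\rho h+\theta(h_r-h_x-\alpha)+H=0\ \text{ for }x>a(r),\qquad h_x(r,a(r))=0 .
\end{equation}
With $y=\log(x/a(r))$ as space and $-r$ as time, this is a uniformly parabolic Neumann problem on a half-line, because $\theta\ge\epsilon$. Its coefficients are smooth, bounded and Lipschitz. Both $|h|$ and the local H\"older norms of $H$ are at most $C(1+r)^p\e^y\le Cx$.

Linear Schauder theory \cite[Chapter IV]{LSU} therefore shows that $h$ is $C^{1,2}$ on $\{r\ge r_0,\ x\ge a(r)\}$, is smooth there for $r>r_0$, and satisfies $|h_r|+x|h_x|\le Cx$. Define
\[
P\triangleq h_r-\alpha,\qquad U\triangleq-h_x,\qquad q\triangleq P+U,\qquad F\triangleq\alpha\delta-\Pi_x .
\]
Differentiating \eqref{eq:h} gives
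\begin{align}
\mathcal LP-\rho P+\theta(P_r-P_x)+\theta_rq+\Pi_r-\alpha\rho&=0,\label{eq:P}\\
\mathcal LU+\sigma^2xU_x-\delta U+\theta(U_r-U_x)-\theta_xq+F&=0.\label{eq:U}
\end{align}
On $x=a(r)$ we have $U=0$, $P_x=-a'h_{xx}$ and $\frac12\sigma^2a^2h_{xx}=\rho f-H-\bar\eta P$. The outcome of $(a,\theta)$ from $(r,a(r))$ is in $\mathcal S(r)$, so (C3) gives
\begin{equation}\label{eq:below}
\rho f(r)\ge H(r,x),\qquad0\le x\le a(r).
\end{equation}
Consequently
\begin{equation}\label{eq:robin}
P_x\le\kappa(r)P\ \text{ on }x=a(r),\qquad\text{where }\kappa\triangleq2\bar\eta a'/(\sigma^2a^2).
\end{equation}

\emph{Step 2: the contribution of $F$.} Let $(\tilde R,\tilde X)$ start from $(r,x)$, with $r>r_0$ and $x\ge a(r)$, and solve
\[
\ud\tilde R=\theta\,\ud t,\qquad\ud\tilde X=((\mu+\sigma^2)\tilde X-\theta)\ud t+\sigma\tilde X\ud B
\]
until the first time $\tau$ at which $\tilde X=a(\tilde R)$. We claim that
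\begin{equation}\label{eq:F}
\E\int_0^\tau\e^{-\delta t}F(\tilde R_t,\tilde X_t)\ud t\ge0 .
\end{equation}
Put $\zeta_t=\tilde X_t/a^\circ(\tilde R_t)$. Then $F=\alpha\delta(1-\zeta^{\beta-1})$, which is bounded because $a\ge\hat a$. Let $\zeta_*=a(r)/a^\circ(r)$ and let $\tau_1$ be the first time at which $\zeta_t=\zeta_*$. Since $a/a^\circ$ is nonincreasing, $\tau_1\le\tau$.

We first prove \eqref{eq:F} with $\tau_1$ in place of $\tau$. This is immediate if $\zeta_*\ge1$. Otherwise set
\[
j\triangleq\frac{1-\beta}{\zeta_*^{\beta-1}-1}\ge n-1,\qquad k\triangleq\frac{\sigma^2(j+1-n)(j+1+m)}{2j}.
\]
By (C1),
\[
k\ge\frac{\sigma^2}2(n+m)\Big(1-\frac{n-1}j\Big)=\frac{1-(\hat a(r)/a(r))^{1-\beta}}{(1-\beta)s_-}\ge\bar\eta\Big(\frac pr+\frac1{a(r)}\Big).
\]
Hence the drift of $\zeta$, which is $(\mu+\sigma^2-\theta(p/\tilde R+1/\tilde X))\zeta$, is at least $(\mu+\sigma^2-k)\zeta$. With $\mathsf D=\zeta\partial_\zeta$ and $j'=2\delta/(\sigma^2j)$, the choice of $k$ gives
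\[
\mathcal A\triangleq\tfrac12\sigma^2\mathsf D(\mathsf D-1)+(\mu+\sigma^2-k)\mathsf D-\delta=\tfrac12\sigma^2(\mathsf D-j)(\mathsf D+j').
\]
For $\zeta\ge\zeta_*$ define
\[
\phi(\zeta)=\frac{2\alpha\delta}{\sigma^2}\Big(\frac1j-\frac{\zeta^{\beta-1}}{j+1-\beta}\Big),\qquad
\Phi(\zeta)=\int_0^{\log(\zeta/\zeta_*)}\e^{-j'u}\phi(\zeta\e^{-u})\ud u .
\]
Both functions are bounded, increasing and zero at $\zeta_*$. Also $(\mathsf D+j')\Phi=\phi$, so $\mathcal A\Phi+F=0$. It\^o's formula and the bound on the drift give $\E\int_0^{\tau_1}\e^{-\delta t}F\ud t\ge\Phi(\zeta_0)\ge0$.

Restart this construction at $\tau_1$, with $\tilde R_{\tau_1}$ in place of $r$, and repeat. We obtain stopping times $\tau_1\le\tau_2\le\dots\le\tau$, and each interval contributes a nonnegative expectation. If their limit is finite, then $\tilde X=a(\tilde R)$ at the limit, by continuity. Thus $\tau_i\uparrow\tau$, and \eqref{eq:F} follows.

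\emph{Step 3: $q\ge0$ and $U\ge0$.} Apply It\^o's formula to $\exp(-\rho t-\int_0^t\kappa(R)\ud\nu)P(R_t,X_t)$ along the outcome of $(a,\theta)$. By \eqref{eq:P}, \eqref{eq:robin}, (C2) and $\theta_r\ge0$,
\[
P(r,x)\ge-\E\int_0^\infty(\theta_rq^-)(R_t,X_t)\ud t .
\]
Similarly, \eqref{eq:U}, \eqref{eq:F} and $\theta_x\le0$ give
\begin{equation}\label{eq:Ulow}
U(r,x)\ge-\E\int_0^\tau(|\theta_x|q^-)(\tilde R_t,\tilde X_t)\ud t .
\end{equation}
Let $M(r)\triangleq\sup_{x\ge a(r)}q^-(r,x)/x$, which is bounded. The gradient of $\theta$ is bounded and vanishes for $r\ge N$. Both $R$ and $\tilde R$ grow at rate at least $\epsilon$, so they reach $N$ by time $N/\epsilon$. Up to that time the maxima of $X$ and $\tilde X$ have expectation at most $Cx$. Adding the two inequalities and changing variables from $t$ to $r$, we obtain
\[
M(r)\le C\int_r^{N\vee r}M(u)\ud u .
\]
Gronwall's lemma gives $M=0$. Thus $q\ge0$, and then $U\ge0$ by \eqref{eq:Ulow}. Both inequalities extend to $r=r_0$ by continuity.

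\emph{Step 4: conclusion.} Put $v^\epsilon(r,x)\triangleq\alpha x+h(r,x\vee a(r))$. This function is $C^1$, has locally bounded second derivative in $x$, and satisfies $v^\epsilon_x\le\alpha$. By \eqref{eq:JH} and \eqref{eq:bound}, $v^\epsilon\ge-C(1+r)^p$. Moreover,
\[
\mathcal Lv^\epsilon-\rho v^\epsilon+\eta^{a,b}(v^\epsilon_r-v^\epsilon_x)+\Pi=
\begin{cases}(\eta^{a,b}-\theta)q,&x>a(r),\\ H-\rho f,&x<a(r).\end{cases}
\]
Both expressions are nonpositive, by Step 3 and \eqref{eq:below}.

Take any play in which the firm follows $\eta^{a,b}$ and the expected cost is finite. It\^o's formula applies to $v^\epsilon$, by mollification and \eqref{eq:null}. Along a localizing sequence $T_i\uparrow\infty$ it gives
\[
v^\epsilon(r,x)\ge\E\Big[\int_0^{T_i}\e^{-\rho t}\Pi\,\ud t-\alpha\int_{[0,T_i]}\e^{-\rho t}\ud\nu_t-C\e^{-\rho T_i}(1+r+\bar\eta T_i)^p\Big].
\]
Hence $\mathcal J^I\le v^\epsilon(r,x)$ for every $\epsilon$. By Lemma \ref{lem:outcome}, $v^\epsilon(r,x)$ converges along a sequence to the investor's payoff in the outcome of $(a,\eta^{a,b})$. This proves (ii).
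\end{proof}

\section{Necessary conditions and nonexistence}\label{sec:non}

Let $(a,\eta^*)$ be a Markov perfect equilibrium on $[r_0,\infty)$. The investor can make any initial lump-sum investment, so
\begin{equation}\label{eq:mono}
x\mapsto v(r,x)-\alpha x\quad\text{is nonincreasing.}
\end{equation}
This function is constant on $[0,a(r)]$, because in equilibrium she jumps to $a(r)$. In this section $f(r)$ denotes that constant.

\begin{lemma}\label{lem:nec}
If (i) or (ii) of Theorem \ref{thm:non} holds, then
\begin{equation}\label{eq:upper}
-\alpha\bar\eta\le\rho f(r)\le\langle H(\cdot,a)\rangle(r)-\alpha\bar\eta,\qquad r\ge r_0 .
\end{equation}
If $\eta^*=0$ below $a$, then
\begin{equation}\label{eq:lower}
\rho f(r)\ge\max_{0\le x\le a(r)}H(r,x),\qquad r\ge r_0 .
\end{equation}
\end{lemma}

\begin{proof}
From $(r,0)$ the investor can keep $X\equiv0$ by taking $\ud\nu=\ud R$, where $R$ solves $\dot R=\eta^*(R,0)$. This gives the first inequality in \eqref{eq:upper}. By \eqref{eq:JH} we also have $\rho f\le\langle H_0\rangle$, so $f$ has polynomial growth.

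There is a continuous $b>a$ such that, in equilibrium, $\eta_t=\bar\eta$ for a.e.\ $t$ with $X_t<b(R_t)$. In case (ii) this is Lemma \ref{lem:near}, with $b=za$. Start from $(r,a(r))$ and let $\Delta\le1$. By \eqref{eq:bound}, $\eta=\bar\eta$ a.e.\ on $[0,\Delta]$ on the event
\[
\Big\{\max_{t\le\Delta}\Xi_t<\min_{[r,r+\bar\eta]}b/a\Big\},
\]
whose probability is $1-o(\Delta)$.

Conditionally on the past at time $\Delta$, the continuation is a play in which the firm follows $\eta^*$. By \eqref{eq:mono}, the conditional expectation of its integral in \eqref{eq:JH} is at most $f(R_\Delta)$. Therefore, locally uniformly in $r$,
\[
f(r)\le\Delta\big(H(r,a(r))-\alpha\bar\eta\big)+\e^{-\rho\Delta}f(r+\bar\eta\Delta)+o(\Delta).
\]
Iterate up to time $T$, then let $\Delta\downarrow0$ and $T\uparrow\infty$. This proves \eqref{eq:upper}.

For \eqref{eq:lower}, start from $0<x<a(r)$. Let the investor wait until $T=\Delta\wedge\inf\{t:xY_t=a(r)\}$, then jump to $a(r)$ and continue as in the equilibrium outcome from $(r,a(r))$. The firm is idle before $T$, so
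\[
f(r)\ge\E\Big[\int_0^T\e^{-\rho t}H(r,xY_t)\ud t+\e^{-\rho T}f(r)\Big].
\]
Letting $\Delta\downarrow0$ gives $\rho f(r)\ge H(r,x)$.
\end{proof}

The upper bound in \eqref{eq:upper} charges the investor for perpetual abatement, even though the firm abates only part of the time. We now show that a small lump sum avoids most of this charge.

\begin{proof}[{\bf Proof of Theorem \ref{thm:non}}]
Suppose that such an equilibrium exists, and put $\varepsilon\triangleq a^\circ(r_0+\bar\eta)/\bar\eta$. We may assume $\varepsilon\le1$. Constants depend only on $(\mu,\rho,\bar\rho,\beta,\gamma,\bar\sigma)$.

By Young's inequality,
\[
H(r,x)=\alpha\delta\big(a^\circ(r)^{1-\beta}x^\beta/\beta-x\big)\le\alpha\delta\big(Ca^\circ(r)-x/2\big).
\]
By \eqref{eq:upper}, $\langle H(\cdot,a)\rangle\ge0$. Since $a$ is nondecreasing, $a\le\langle a\rangle\le C\langle a^\circ\rangle$. Hence
\begin{equation}\label{eq:asmall}
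a(r_0+\bar\eta t)\le C\varepsilon\bar\eta(1+t)^p,\qquad f(r_0)\le-\alpha\bar\eta/\rho+C\alpha\varepsilon\bar\eta .
\end{equation}

Consider the equilibrium outcome from $(r_0,x)$ with $x=\sqrt\varepsilon\,\bar\eta$. Let $\tau$ be the first time at which $X=a(R)$. By \eqref{eq:bound} and \eqref{eq:asmall},
\begin{equation}\label{eq:Xsmall}
X_t\le xY_t1_{\{t<\tau\}}+C\varepsilon\bar\eta(1+t)^p\,\Xi_t .
\end{equation}
The firm can obtain at least $x\E\int_0^\infty\e^{-\bar\rho t}Y_t\ud t$ by never abating. Comparing with \eqref{eq:Xsmall} gives
\begin{equation}\label{eq:late}
\E\int_\tau^\infty\e^{-\bar\rho t}Y_t\ud t\le C\sqrt\varepsilon .
\end{equation}

There is no investment before $\tau$ and $X\ge0$, so $\int_0^\tau Y^{-1}\ud R\le x$. It follows that
\[
\E\int_0^\tau\e^{-\rho u}\eta_u\ud u=\delta\,\E\int_0^\infty\e^{-\rho t}Y_t\int_0^{t\wedge\tau}\frac{\ud R}Y\,\ud t\le x .
\]
Using \eqref{eq:mono}, \eqref{eq:JH}, $\Pi\ge0$ and \eqref{eq:Xsmall}, we get
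\[
f(r_0)\ge v(r_0,x)-\alpha x\ge-\alpha\Big(2x+C\varepsilon\bar\eta+\frac{\bar\eta}\rho\E\e^{-\rho\tau}\Big).
\]
With \eqref{eq:asmall}, this gives $1-\E\e^{-\rho\tau}\le C\sqrt\varepsilon$, and so $\P(\tau>1)\le C\sqrt\varepsilon$. By the Cauchy--Schwarz inequality,
\[
\E\int_\tau^\infty\e^{-\bar\rho t}Y_t\ud t\ge\E\Big[1_{\{\tau\le1\}}\int_1^2\e^{-\bar\rho t}Y_t\ud t\Big]\ge\e^{-2\bar\delta}-C\varepsilon^{1/4}.
\]
For small $\varepsilon$ this contradicts \eqref{eq:late}.
\end{proof}

\begin{remark}
The argument after \eqref{eq:asmall} also applies when $\sigma=0$. For $\mu<0$, the explicit solution of \cite{DGT} satisfies \eqref{eq:asmall} and gives the firm at least $x/\bar\delta$. Under \eqref{eq:small} it must therefore violate \eqref{eq:mono}. So the bound $v_x\le\alpha$ in \cite[Section 4.3]{DGT} needs a restriction on the parameters. This does not conflict with \cite[Theorem 1]{DGT}, whose proof holds the firm's abatement path fixed when the investor deviates.
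\end{remark}

\section{Construction of the explicit equilibria}\label{sec:explicit}

Throughout this section $\beta+\gamma\ge1$, $s>0$ and $a=a_s$. Put $\omega(r)\triangleq r/(r+s\bar\eta)$. Then
\begin{equation}\label{eq:omega}
(\hat a/a)^{1-\beta}=\omega^\gamma,\qquad\Pi_x(r,a)=\alpha\delta\frac{n-\beta}{n-1}\omega^\gamma,\qquad
a<a^\circ\iff\omega^\gamma>\frac{n-1}{n-\beta}.
\end{equation}
Since $1-\omega^\gamma\ge\gamma(1-\omega)$ and $a'=pa/(r+s\bar\eta)$, condition (C1) follows from
\begin{equation}\label{eq:C1}
s\ge s_-\big(1/\omega(r)+1/a'(r)\big)\quad\text{whenever }a(r)<a^\circ(r).
\end{equation}

To check (C3), we use the investor's payoff from following $a$ when the firm never abates. With $\xi=x/a(r)\ge1$ and $\lambda\triangleq2/(\sigma^2(m+\beta)(n-\beta))$, it is
\[
V(r,x)\triangleq\lambda\Pi(r,x)+m^{-1}\big(\beta\lambda\Pi(r,a)-\alpha a\big)\xi^{-m}.
\]
Indeed $\mathcal LV-\rho V+\Pi=0$ and $V_x(r,a(r))=\alpha$. Put $G(r)\triangleq V(r,a(r))-\alpha a(r)$. Direct computation with \eqref{eq:omega} gives
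\begin{align}
V_x&=\alpha\Big(\omega^\gamma\frac{m+1}{m+\beta}(\xi^{\beta-1}-\xi^{-m-1})+\xi^{-m-1}\Big),\notag\\
V_r&=\lambda\Pi_r(r,a)\Big(\xi^\beta+\frac\beta m\xi^{-m}\Big)-\alpha a'\frac{m+1}m(1-\omega^\gamma)\xi^{-m},\label{eq:Vr}\\
\rho G&=\frac{\alpha\delta n}{n-1}\,a\Big(\frac{\omega^\gamma}\beta-1\Big),\qquad H(r,a)-\rho G=\frac{\alpha\delta a}{n-1}(1-\omega^\gamma).\label{eq:G}
\end{align}
The first expression is largest for $\omega=1$, and is then decreasing in $\xi$. Hence $0\le V_x\le\alpha$. The second is nondecreasing in $\xi$, so $V_r\ge G'$.

For a play in $\mathcal S(r)$ write $f\triangleq\mathcal J^I-\alpha a(r)$. It\^o's formula gives
\begin{equation}\label{eq:gain}
f-G(r)=\E\int_0^\infty\e^{-\rho t}\eta_t(V_r-V_x)(R_t,X_t)\ud t\ge\E\int_0^\infty\e^{-\rho t}\eta_t\big(G'(R_t)-\alpha\big)\ud t .
\end{equation}
This also holds for $r=0$, because $R$ leaves zero immediately and $r^{\gamma-1}$ is locally integrable.

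\subsection{Arbitrary volatility}

\begin{proof}[{\bf Proof of Theorem \ref{thm:explicit}}]
Since $p\ge1$, the two lower bounds on $r_0$ hold for every $r\ge r_0$. It is therefore enough to study the limit
\[
r/\bar\eta\to\infty,\qquad\hat a'(r)\to\infty,
\]
where $\alpha$ and $\bar\eta$ may vary. The estimates below are uniform in $s\in S$ and over $\mathcal S(r)$. In this limit $\omega\to1$, and eventually $a<a^\circ$. Moreover $\Pi_r(r,a)$ is comparable to $\alpha a'(r)$, so (C2) eventually holds. If $s>s_-$, so does \eqref{eq:C1}.

Put
\[
Q\triangleq\frac{\beta\bar\eta}{n-\beta}\Pi_r(r,a(r))=\frac{\alpha\delta a(r)}{n-1}\cdot\frac{\gamma\bar\eta}r\,\omega^\gamma .
\]
By \eqref{eq:G}, $H(r,a)-\rho G(r)=Q(s+o(1))$.

Let $\xi_t=X_t/a(R_t)$. The process $\log\xi_t$ is the reflection at zero of $\log Y_t$ with an additional drift. That drift is bounded by $\bar\eta(p/r+1/a(r))$, which tends to zero. Hence $\xi_t/\Xi_t\to1$, and $1\le\xi_t\le\Xi_t$. By \eqref{eq:z}, $z(r)\to\infty$, so $\eta_t=\bar\eta$ with probability tending to one.

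The ratio $|V_r-V_x|(R_t,X_t)/\Pi_r(r,a(r))$ is at most $C(1+t)^p\,\Xi_t$. Dominated convergence in \eqref{eq:gain}, with \eqref{eq:Vr} and \eqref{eq:pareto}, now yields
\[
\frac{\rho(f-G(r))}Q\longrightarrow\frac{\lambda(n-\beta)}\beta\Big(\frac n{n-\beta}+\frac{\beta n}{m(n+m)}\Big)=\frac{n^2(n+m-\beta)}{\beta\rho(n+m)(n-\beta)}=s_+ .
\]
Thus
\begin{equation}\label{eq:window}
\rho f-H(r,a(r))=Q\big(s_+-s+o(1)\big).
\end{equation}
Since $a<a^\circ$, the maximum in (C3) is $H(r,a(r))$. So (C3) eventually holds if $s<s_+$, and Theorem \ref{thm:verif} proves sufficiency.

Conversely, suppose that $a$ is an equilibrium boundary. By Lemma \ref{lem:near}, the outcome from $(r,a(r))$ is in $\mathcal S(r)$. Then \eqref{eq:window} and \eqref{eq:lower} exclude $s>s_+$. Next, \eqref{eq:omega} gives
\[
\bar\eta\frac{\ud}{\ud r}H(r,a(r))=\bar\eta\Pi_r+\bar\eta H_xa'=Q\Big(\frac{n-\beta}\beta+1+o(1)\Big).
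\]
Integrating by parts, $\langle H(\cdot,a)\rangle(r)-H(r,a(r))=Q(n/(\beta\rho)+o(1))$. By \eqref{eq:upper} and \eqref{eq:window}, $s_+-s\le n/(\beta\rho)+o(1)$. This excludes $s<s_-$.
\end{proof}

\subsection{Small volatility}

\begin{proof}[{\bf Proof of Theorem \ref{thm:noise}}]
The function $H_0$ is a positive multiple of $r^p$, with $p\ge1$. By convexity and the hypothesis,
\[
D_0(r)\ge\bar\eta\big(H_0'(r)/\rho-\alpha\big)\ge c(1+r)^{p-1},\qquad r\ge r_0,
\]
for some $c>0$. The function $D_s(r)$ is jointly continuous and strictly decreasing in $s$, and tends to $-\infty$ as $s\to\infty$. Since $a^\circ$ maximizes $H$, we have $H_0-H_s=O(r^{p-2})$ as $r\to\infty$, uniformly for bounded $s$. It follows that $0<\bar s<\infty$ and
\begin{equation}\label{eq:margin}
\inf_{r\ge r_0}(1+r)^{1-p}D_s(r)>0\qquad\text{for }s<\bar s .
\end{equation}

Let $\sigma\downarrow0$. Since $\mu<0$, we have $n\to\infty$, $m\to\rho/|\mu|$ and $\bar m\to\bar\rho/|\mu|$. Hence $s_-\to0$ and $\hat a/a^\circ\to1$. The estimates below are uniform in $r\ge r_0$ and $s\in S$.

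By \eqref{eq:omega}, $\omega\to1$ uniformly on $\{a<a^\circ\}$, so \eqref{eq:C1} holds for small $\sigma$. So does (C2), because $\Pi_r(r,a)\ge(\hat a/a^\circ)^\beta H_0'(r)$.

For (C3), put $\chi\triangleq\frac n{n-1}\,\hat a/a^\circ$, a constant which tends to $1$. Then $\rho G=\chi H_s$ and $H(r,\hat a(r))=\chi H_0(r)$. Integrating by parts in \eqref{eq:gain},
\[
\rho f\ge\chi\,\E\int_0^\infty\rho\e^{-\rho t}H_s(R_t)\ud t-\alpha\bar\eta .
\]
By \eqref{eq:z}, $z(r_0)$ stays bounded away from $1$, while $\max_{u\le t}\Xi_u\to1$ in probability. Hence $\P(R_t=r+\bar\eta t)\to1$ for each $t$, uniformly over $\mathcal S(r)$. Also $|H_s(R_t)-H_s(r+\bar\eta t)|\le C(1+r)^{p-1}(1+t)^p$. Therefore
\[
\rho f\ge\chi\langle H_s\rangle(r)-\alpha\bar\eta-o(1)(1+r)^{p-1}.
\]
On the other hand, $H(r,\cdot)$ is concave and $H_x(r,\hat a(r))=\alpha\delta(1-\beta)/(n-1)\to0$. Thus
\[
\max_{0\le x\le a(r)}H(r,x)\le H(r,\hat a)+H_x(r,\hat a)(a-\hat a)\le\chi H_0(r)+o(1)(1+r)^{p-1}.
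\]
The difference between the two sides of (C3) is at least $\chi D_s(r)-o(1)(1+r)^{p-1}$. By \eqref{eq:margin} it is positive for small $\sigma$, and Theorem \ref{thm:verif} gives (i).

If $a_s$ is an equilibrium boundary, Lemma \ref{lem:nec} gives
\[
\langle H(\cdot,a_s)\rangle(r)-\alpha\bar\eta\ge\max_{0\le x\le a_s(r)}H(r,x).
\]
If this holds along a sequence $\sigma\downarrow0$, then $D_s\ge0$ on $[r_0,\infty)$ in the limit. Strict monotonicity in $s$ gives $s\le\bar s$, which proves (ii). The last assertion follows from (i) by a diagonal argument.
\end{proof}

\section{A numerical example}\label{sec:num}

We take the parameters of the main stochastic computation in \cite[Section 6.2]{DGT}:
\[
\mu=0.0741,\quad\sigma=0.3703,\quad\rho=\bar\rho=0.3,\quad\beta=0.55,\quad\gamma=0.5,\quad\alpha=\bar\eta=1 .
\]
Then $m\approx2.1326$, $n\approx2.0518$, $\hat a(r)\approx3.2737\,r^{10/9}$, $s_-\approx2.321$ and $s_+\approx14.756$. Each $s\in(s_-,s_+)$ gives an equilibrium for large $r_0$, by Theorem \ref{thm:explicit}. We check that \emph{every $a_s$ with $5\le s\le6$ is an equilibrium boundary already on $[6,\infty)$}.

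For $r\ge6$ we have $a'>4.74$ and $\omega\ge1/2$. Since $(n-1)/(n-\beta)<0.701<2^{-1/2}$, it follows that $a<a^\circ$. Condition \eqref{eq:C1} holds because $s\ge2.33(1+s/6+1/4.74)$. Condition (C2) holds because $\Pi_r(r,\hat a(r))>1$.

For (C3), equation \eqref{eq:z} gives $1/z<0.52$, so $1-z^{-n}>0.73$. Differentiating \eqref{eq:G},
\[
G'=\frac{\delta n}{\rho(n-1)}\,a'\Big(\omega^{1/2}+\tfrac9{11}\omega^{-1/2}-1\Big)\ge1.188\,a',
\]
and hence $G'-1\ge0.97a'$. The functions $a'$ and $z$ are nondecreasing, and $\eta_t=1$ when $\Xi_t<z(r)$. Thus \eqref{eq:gain} and \eqref{eq:pareto} give
\[
\rho(f-G(r))\ge0.73\cdot0.97\,a'(r)>0.70\,a'(r).
\]
On the other hand, by \eqref{eq:G},
\[
H(r,a)-\rho G(r)=\frac{\delta\,s\,a'(r)}{(n-1)\,p\,(1+\omega^{1/2})}<0.68\,a'(r).
\]
This proves (C3).

\section{Conclusions}\label{sec:concl}

When abatement attracts enough capital, in the sense of Theorem \ref{thm:explicit} or Theorem \ref{thm:noise}, the behaviour described in \cite{DGT} is a Markov perfect equilibrium of the stochastic game. The parameters do not determine how early the firm is funded, and small noise does not remove this indeterminacy. When abatement attracts very little capital, the same behaviour is incompatible with Markov perfection.

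Some questions remain. Our conditions for existence and nonexistence are not complementary, and the range between them is not settled here. Theorem \ref{thm:non} also leaves open equilibria with non-monotone boundaries, randomization or memory.

\end{document}
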